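# Evaluation of Complex Surrogate Endpoints Based on Meta-Analysis With Few Outcome Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-analysis can evaluate a complex surrogate by first reducing it to an estimated surrogate index. If that index performs poorly, the fault may lie with the index or with the surrogate. We study the largest squared correlation between the true clinical effect and the estimated effect on *any* summary in a future trial of given size. We determine how many trials are needed to estimate this quantity.

We consider mean differences and summaries from a linear space of arbitrary finite dimension. We assume bounded kurtosis of the trial-level effects, comparable within-trial variances, and sufficiently large trials. Of $M$ trials sampled from one population, only $N$ record the clinical endpoint. Let $D\ge1$ bound the total between-trial heterogeneity of the surrogate, in units of the future trial's sampling variance, and let $M_*=\min(M,D)$. The minimax error lies between $ce^{-C\Lambda}$ and $Ce^{-c\Lambda}$, where $\Lambda=\sqrt{M_*/D}\,\log_+(N/\sqrt{M_*})$ and the constants do not depend on the dimension.

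Evaluation thus takes order $D/\log^2D$ outcome trials when there are no surrogate-only trials, and order $\sqrt D$ when $M\ge D$. Detecting any surrogacy takes order $D/\sqrt{M_*}$ outcome trials, and constructing a good summary takes order $D$. These worst-case lower bounds persist with unlimited individual-participant data, even if one of surrogacy and comparability holds exactly.

## 1 Introduction

The meta-analytic framework judges a surrogate endpoint by the correlation, across trials, between its treatment effect and the treatment effect on the clinical endpoint (Buyse et al., 2000). Stijven and Gilbert (2025) extended the framework to complex surrogates by evaluating a real-valued summary $g(X,S)$ of the baseline covariates and the surrogate. They defined the optimal summary as the maximizer of the trial-level correlation, but set it aside because few trials are usually available. They evaluate instead an estimated surrogate index (Athey et al., 2025), which is fitted to the pooled participants. The index is optimal under two strong assumptions, surrogacy and comparability.

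This leaves the surrogate itself unevaluated. In their COVID-19 application, the indices based on binding antibodies have estimated trial-level correlations near $0.33$. Even a precise estimate of this kind would not exclude an excellent summary of the same measurements. Investigators deciding whether to pursue a biomarker panel need to know whether a good summary exists, and how many trials it takes to find out.

Work on surrogates has concentrated on constructing or screening summaries. Tripuraneni et al. (2024) optimize a composite over past experiments, and we adopt their criterion. Bibaut et al. (2024) and van der Laan et al. (2025) learn indices with experiments as instruments. Hughes et al. (2026) screen high-dimensional markers across trials.

The closest mathematical results concern explained variance in regression with $p$ predictors. With known predictor covariance, order $\sqrt p$ observations suffice (Dicker, 2014). An unknown covariance makes the problem much harder (Verzelen & Gassiat, 2018). Kong and Valiant (2018) obtained sublinear sample sizes in that case by polynomial approximation, and also noted the value of unlabeled data. Their theorem for unknown covariance assumes a bounded spectrum, predictors that are linear transforms of independent variables, and a linear model with independent errors. They left open what is needed without such a model. Hong et al. (2026) study proportional dimensions.

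Our main contributions are:

1. We find the minimax error for the optimal trial-level surrogacy, up to constants in the exponent, for every combination of outcome trials and surrogate-only trials. Under the assumptions of Section 2.3, the surrogate enters only through its total heterogeneity $D$. The estimator needs only fourth moments, and no linear model, independence structure, or bound on the condition number.
2. We find the number of outcome trials needed to detect surrogacy and to construct a good summary. Surrogate-only trials reduce the cost of detection and evaluation polynomially. They do not reduce the worst-case cost of construction.
3. We show that, in the worst case, participants cannot take the place of trials, even when one of the two assumptions behind the surrogate index holds exactly.

Section 2 introduces the data, the parameter, and the model. Section 3 states the results, Section 4 describes the estimator, and Section 5 discusses limitations. Proofs are in the appendices.

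## 2 Outcome Trials and Surrogate-Only Trials in a Meta-Analysis

### 2.1 Data from a Population of Trials

Following Stijven and Gilbert (2025), trials $T_1,\dots,T_M$ are i.i.d. from a population $P^F$. Trial $T$ has a distribution $P^T$ for the covariates $X$, treatment $Z\in\{0,1\}$, surrogate $S$, and clinical endpoint $Y$. Allocation is equal: each arm contains an even number $n(T)$ of independent participants.

The first $N\le M$ trials are *outcome trials* and record all variables. The others are *surrogate-only trials* and do not record $Y$.

Fix a dictionary $f:\mathcal X\times\mathcal S\to\mathbb R^p$ and consider the summaries $g=\gamma^\top f$. If $\mathcal X\times\mathcal S$ is finite, a dictionary of indicators gives every summary up to an additive constant. For a trial $T$, let $\alpha\in\mathbb R^p$ and $\beta\in\mathbb R$ be the differences between the arm means of $f$ and of $Y$, and let
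$$V_T:=\operatorname{Var}_{P^T}(f\mid Z=1)+\operatorname{Var}_{P^T}(f\mid Z=0).$$
Across trials, write
$$K:=\operatorname{Var}(\alpha),\qquad h:=\operatorname{Cov}(\alpha,\beta),\qquad \sigma^2:=\operatorname{Var}(\beta)>0,\qquad V:=E(V_T)\succ0 .$$
All four are unknown.

### 2.2 Parameters and Estimands

Let $\hat\alpha^g_m$ be the difference in sample means of $g$ in a new trial with $m$ participants per arm, and let $\Omega:=V/m$. Define
$$\rho_m^2(g):=\operatorname{Corr}^2(\hat\alpha_m^g,\beta)=\frac{(\gamma^\top h)^2}{\sigma^2\,\gamma^\top(K+\Omega)\gamma},$$
with $0/0=0$. This is the square of the proxy quality of Tripuraneni et al. (2024). Our target is the *optimal trial-level surrogacy*
$$R_m^2:=\max_g\rho_m^2(g)=\sigma^{-2}h^\top(K+\Omega)^{-1}h .$$
As $m\to\infty$, it increases to the optimal squared correlation of Stijven and Gilbert (2025) within the chosen space. Remark 2 explains why $m$ must be kept finite.

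### 2.3 Model

Fix $D\ge1$ and $\kappa\ge3$.

**Assumption 2.1** (total heterogeneity). $\operatorname{tr}(\Omega^{-1}K)\le D$.

**Assumption 2.2** (bounded kurtosis). Each of the variables $U=\beta$ and $U=\gamma^\top\alpha$, $\gamma\in\mathbb R^p$, satisfies $E(U-EU)^4\le\kappa\operatorname{Var}(U)^2$.

**Assumption 2.3** (comparable variances). $V/\kappa\preceq V_T\preceq\kappa V$ almost surely.

**Assumption 2.4** (large trials). Let $L(T)\ge3$ bound the kurtosis of every summary within each arm of $T$. Then
$$n(T)\ge\max\{m,\;mp/D,\;C_0\,p\,L(T)\},$$
where $C_0\ge1$ is an absolute constant specified in Appendix A.1. Moreover, the difference in means $\hat\beta$ computed from half of each arm satisfies $E(\hat\beta-\beta)^4\le\kappa\sigma^4$.

The model $\mathcal M^F(D)$ consists of all dictionaries, of any dimension, and all populations that satisfy these assumptions. Procedures may depend on $f$, $m$, $D$, and $\kappa$.

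**Remark 1** (meaning of $D$). Choose a basis of summaries that diagonalizes both $K$ and $\Omega$. The trace in Assumption 2.1 adds up their ratios of between-trial variance to sampling variance. It need not grow with $p$. Indeed, let $\chi_T^2$ be the chi-square divergence of the law of $(X,S)$ in the experimental arm from that in the control arm. Cauchy–Schwarz gives $(\gamma^\top\alpha)^2\le\chi_T^2\,\gamma^\top V_T\gamma$, so the trace is at most $\kappa m\,E\chi_T^2$ for every dictionary.

## 3 The Number of Trials Needed

Throughout, $c$ and $C$ are positive constants that depend at most on $\kappa$ and may change from line to line. A subscript $\eta$ allows dependence on $\eta$. Let $\log_+x=\max(\log x,0)$ and
$$M_*:=\min(M,D),\qquad \Lambda:=\sqrt{\frac{M_*}{D}}\;\log_+\frac{N}{\sqrt{M_*}} .$$

### 3.1 Evaluation

**Theorem 3.1.** *Let $\mathcal E:=\inf_{\hat R^2}\sup_{\mathcal M^F(D)}E|\hat R^2-R_m^2|$. For all $m\ge1$, $D\ge1$, and $M\ge N\ge1$,*
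$$c\,e^{-C\Lambda}\le\mathcal E\le C\,e^{-c\Lambda}.$$
*If $M\ge CD$, then $\mathcal E$ is within constant factors of $\min\{1,\sqrt{D+N}/N\}$.*

Uniformly consistent evaluation is therefore possible if and only if $\Lambda\to\infty$. As $D\to\infty$, this has three consequences.

- Without surrogate-only trials, the condition is $N\gg D/\log^2D$.
- With $M\ge D$, the condition is $N\gg\sqrt D$.
- For any fixed $a\in(0,1/2)$, it suffices that $N\ge D^{1/2+a}$ and $M\gg D/\log^2D$. The clinical endpoint can thus be omitted from all but a vanishing fraction of the trials without raising the order of the total number required.

### 3.2 Detection and Construction

The error of a test is the sum of its largest type I and type II error probabilities over $\mathcal M^F(D)$.

**Theorem 3.2.** *Fix $\eta\in(0,1/4)$.*

*(i) If $N\ge C_\eta D/\sqrt{M_*}$, some test of $R_m^2=0$ against $R_m^2\ge\eta$ has error at most $\eta$. If $N\le c_\eta D/\sqrt{M_*}$, every test of $R_m^2=0$ against $R_m^2\ge1-\eta$ has error at least $1-\eta$.*

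*(ii) If $N\ge C_\eta D$, some estimated summary $\hat g$ satisfies $E\rho_m^2(\hat g)\ge R_m^2-\eta$ throughout the model. If $N\le c_\eta D$, then for every $M$ and every $\hat g$, some population in the model has $R_m^2\ge1-\eta$ and $E\rho_m^2(\hat g)\le\eta$.*

Table 1 collects the thresholds.

**Table 1.** Order of the number of outcome trials needed for a fixed small error, for large $D$.

| Task | $M=N$ | General $M$ | $M\ge D$ |
|---|---|---|---|
| Detect surrogacy | $D^{2/3}$ | $D/\sqrt{M_*}$ | $\sqrt D$ |
| Evaluate the surrogate | $D/\log^2D$ | $\sqrt{M_*}\exp\{\Theta(\sqrt{D/M_*})\}$ | $\sqrt D$ |
| Construct a summary | $D$ | $D$ | $D$ |

The first row parallels closeness testing for discrete distributions (Chan et al., 2014; Bhattacharya & Valiant, 2015).

### 3.3 The Role of Individual-Participant Data

*Surrogacy* means that $Y\perp Z\mid X,S$ in every trial. *Comparability* means that $E_{P^T}(Y\mid X,S)$ is the same function in every trial.

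**Theorem 3.3.** *All lower bounds in Theorems 3.1 and 3.2 remain valid when the following changes are made together:*

*(a) the analyst knows the exact distribution of the recorded variables in each sampled trial;*

*(b) all square-integrable summaries are allowed, both in $R_m^2$ and as $\hat g$;*

*(c) the model is restricted to populations satisfying surrogacy or, alternatively, to populations satisfying comparability.*

Suppose that $M\ge D$ and $\sqrt D\ll N\ll D$. For any method of fitting an index, there is then a nearly perfect surrogate whose fitted index is nearly useless. A correct evaluation of that index would be discouraging, although the surrogate itself can be evaluated consistently from the same data.

## 4 Estimator

Reserve $\lfloor N/2\rfloor$ outcome trials for the quantities that involve $Y$. Divide the remaining trials into three nearly equal parts.

**Within-trial variance.** In each trial of the first part, form $n(T)/2$ disjoint groups with two participants from each arm. For a group with dictionary values $f_{z1},f_{z2}$ in arm $z$, let
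$$w=(f_{11}-f_{12}+f_{01}-f_{02})/\sqrt2 .$$
Average $ww^\top$ within trials and then across trials to obtain $\hat V$, and set $\hat\Omega=\hat V/m$. Change coordinates so that $\hat\Omega=I$. If this or a later step is undefined, the estimate is zero.

**Centered contrasts.** Pair the trials within each of the other sets, and split each arm in half. For a pair and $i\in\{1,2\}$, estimate $(\alpha,\beta)$ in both trials from half $i$. Let $(a_i,b_i)$ be the difference of the two estimates divided by $\sqrt2$. Then
$$E(a_1a_2^\top)=K,\qquad E(a_1b_2)=h,\qquad E(b_1b_2)=\sigma^2 .$$
Splitting within trials is the cross-fold device of Bibaut et al. (2024). The $b_i$ are needed only in the reserved trials.

**Preconditioning.** Let $\lambda=\max(1,C_1D/M)$ for a large constant $C_1$. From the second part, Lemma A.2 constructs a matrix $\Pi$ that with high probability satisfies
$$K+\lambda I\preceq\Pi\preceq C(K+\lambda I).\tag{1}$$
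Put $\xi_i=\Pi^{-1/2}a_i$, $v=\Pi^{-1/2}h$, and $H=I-\Pi^{-1/2}(K+I)\Pi^{-1/2}$. Under (1),
$$0\preceq H\preceq(1-\ell)I,\qquad h^\top(K+I)^{-1}h=v^\top(I-H)^{-1}v,$$
where $\ell=1/(C\lambda)$ satisfies $cM_*/D\le\ell\le1/2$.

**Moments.** Split the reserved pairs into three groups. Let $\hat v_0$ and $\hat v_1$ be the averages of $\xi_1b_2$ in the first two groups, and let $\hat\sigma^2$ be the average of $b_1b_2$ in the last. Split the pairs of the third part into $k$ blocks of equal size. Let $\hat H_l$ be the average of $I-\Pi^{-1}-\xi_1\xi_2^\top$ in block $l$. For $r\le k$, an unbiased estimator of $v^\top H^rv$ is
$$\hat\mu_r:=\frac{(k-r)!}{k!}\sum_{l_1,\dots,l_r\text{ distinct}}\hat v_0^\top\hat H_{l_1}\cdots\hat H_{l_r}\hat v_1 .$$
Given a polynomial $\tau(x)=\sum_{r\le k}\tau_rx^r$ approximating $1/(1-x)$, the estimator $\hat R^2$ is $\hat\sigma^{-2}\sum_r\tau_r\hat\mu_r$, truncated to $[0,1]$.

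Estimating such a polynomial term by term follows Kong and Valiant (2018). Preconditioning on a separate sample appears in Liu et al. (2017). The new ingredient is the variance bound in Lemma A.3. It shows that averaging over all orders of the blocks keeps the variance exponential in $r$, rather than of order $r^r$, under fourth moments alone.

## 5 Conclusions and Discussion

A complex surrogate can be evaluated with far fewer outcome trials than it takes to turn it into an endpoint. Most of the information needed concerns how treatments move the surrogate, and surrogate-only trials supply that information. For vaccines, this gives a reason to include immunogenicity trials in a surrogacy meta-analysis.

The results have limitations. Surrogate-only trials must come from the same population as the outcome trials, which fails if only promising treatments proceed to an outcome trial. The number of trials is free of the dimension, but their required size is not, and we have not optimized Assumption 2.4. Ratio effect measures are not covered. The constants in the exponent of Theorem 3.1 do not match, and we do not give an efficient algorithm for $\Pi$. Finally, the bounds describe worst-case orders of magnitude. They do not provide usable confidence intervals from six trials, and they do not rule out that the surrogate index works well in a given application.

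## Appendix A: Proofs of the Upper Bounds

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_2$, $\|\cdot\|_4$ for moment norms. Rescaling $Y$ changes none of the conclusions, so take $\sigma=1$. We may assume that $N$ exceeds a large constant: otherwise the upper bounds of Theorem 3.1 are trivial, and those of Theorem 3.2 are vacuous.

### A.1 Within-Trial Variance and Preconditioning

We use the following consequence of Oliveira (2016, Theorem 1.1). There is an absolute constant $C_0$ such that, if $w\in\mathbb R^p$ satisfies $E(\gamma^\top w)^4\le L\{E(\gamma^\top w)^2\}^2$ for all $\gamma$, then the average of at least $C_0Lp/2$ independent copies of $ww^\top$ dominates $E(ww^\top)/2$ with probability at least $3/4$.

Define $|\gamma|_*^2=\gamma^\top(K+\Omega)\gamma$ and
$$\gamma^*=(K+\Omega)^{-1}h,\qquad\tilde\gamma=(K+\hat\Omega)^{-1}h,\qquad\tilde R^2=h^\top\tilde\gamma\in[0,1].$$

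**Lemma A.1.** *The event $\mathcal A=\{\hat\Omega\succeq\Omega/(4\kappa)\}$ has probability at least $1-e^{-cM}$. On $\mathcal A$, $|\tilde R^2-R_m^2|\le|\tilde\gamma-\gamma^*|_*$, and $E(|\tilde\gamma-\gamma^*|_*^2\,1_{\mathcal A})\le C/M$.*

*Proof.* Given $T$, the vector $w$ is centered with covariance $V_T$. Its projections are sums of four independent terms of kurtosis at most $L(T)$, so they also have kurtosis at most $L(T)$. The within-trial average $\hat V_T$ therefore dominates $V/(2\kappa)$ with probability at least $3/4$. By Hoeffding's inequality, this happens in at least half of the trials with probability $1-e^{-cM}$.

In coordinates with $V=I$,
$$E(|\hat V_T\gamma|^2\mid T)\le|V_T\gamma|^2+\frac2{n}E\{|w|^2(\gamma^\top w)^2\mid T\}\le\kappa^2\Big(1+\frac{2pL}n\Big)|\gamma|^2\le C|\gamma|^2 .$$
Hence $z=(\Omega-\hat\Omega)\gamma^*$ satisfies $E(z^\top\Omega^{-1}z)\le C\gamma^{*\top}\Omega\gamma^*/M\le C/M$. Since $\tilde\gamma-\gamma^*=(K+\hat\Omega)^{-1}z$, on $\mathcal A$ we have $|\tilde\gamma-\gamma^*|_*^2\le(4\kappa)^2z^\top\Omega^{-1}z$. Finally, $|h^\top\gamma|\le|\gamma|_*$ for every $\gamma$. ∎

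Condition on $\hat\Omega$, assume $\mathcal A$, and use coordinates with $\hat\Omega=I$. Let $\bar K=K+\min(1,D/p)\,\Omega$.

Given $T$, the error of a half-sample estimate of $\gamma^\top\alpha$ has variance $2\gamma^\top V_T\gamma/n$ and kurtosis at most $3+2L/n\le5$. Minkowski's inequality and Assumptions 2.1–2.4 then give
$$\|\gamma^\top a_i\|_4^2\le C\gamma^\top\bar K\gamma,\qquad\|b_i\|_4\le C,\qquad\bar K\preceq C(K+I),\qquad\operatorname{tr}\bar K\le CD.\tag{2}$$

**Lemma A.2.** *If $C_1$ is large enough, there is a matrix $\Pi$, computed from the second part, that satisfies (1) with probability at least $1-Ce^{-cM}$.*

*Proof.* We use the small-ball method (Koltchinskii & Mendelson, 2015). Let $\Gamma=K+\lambda I$, and consider $\gamma$ with $\gamma^\top\Gamma\gamma=1$. By (2), $\|\gamma^\top a_1\|_4\le C$ and $E|\Gamma^{-1/2}a_1|^2\le CD/\lambda\le CM/C_1$.

If $\lambda|\gamma|^2\le1/2$, then $E(\gamma^\top a_1)^2\ge\gamma^\top K\gamma\ge1/2$. The Paley–Zygmund inequality then gives $P(|\gamma^\top a_1|\ge1/2)\ge2t_0$ for a constant $t_0>0$. For every $\gamma$ under consideration, Markov's inequality gives $P(|\gamma^\top a_1|\ge t_1)\le t_0/4$ for a constant $t_1$.

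Let $\psi$ rise linearly from $0$ to $1$ on either $[1/4,1/2]$ or $[t_1,t_1+1]$, and be constant on either side. By symmetrization and contraction, the supremum over $\gamma$ of the deviation of the sample mean of $\psi(|\gamma^\top a_1|)$ from its expectation has mean at most $C/\sqrt{C_1}$. For large $C_1$, the bounded differences inequality makes both suprema at most $t_0/2$ with probability $1-Ce^{-cM}$.

Let $q(\gamma)$ be the $\lceil t_0M'\rceil$-th largest value of $|\gamma^\top a_1|$ among the $M'$ pairs. On the event just described, $q(\gamma)\le t_1+1$, and $q(\gamma)\ge1/4$ whenever $\lambda|\gamma|^2\le1/2$. By homogeneity,
$$c\,\gamma^\top\Gamma\gamma\le q(\gamma)^2+\lambda|\gamma|^2\le C\gamma^\top\Gamma\gamma\qquad\text{for all }\gamma\in\mathbb R^p.$$
In a fixed enumeration of the rational positive definite matrices, take the first that satisfies these inequalities in place of $\Gamma$, with constants $c/2$ and $2C$. One exists by density, and it is within constant factors of $\Gamma$. A constant multiple of it satisfies (1). ∎

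From now on, also condition on $\Pi$ and assume (1). The matrix $\Psi=\Pi^{-1/2}\bar K\Pi^{-1/2}$ satisfies $\Psi\preceq CI$ and $\operatorname{tr}\Psi\le CD/\lambda\le CM_*$. Thus (2) yields
$$\|u^\top\xi_i\|_4\le C|u|,\qquad E|\xi_i|^4\le CM_*^2,\qquad\operatorname{Var}(\hat v_i)\preceq C\Psi/N.\tag{3}$$
The middle bound follows by applying Minkowski's inequality to the sum of the squared coordinates. We also have $\ell\tilde R^2\le|v|^2\le\tilde R^2\le1$.

### A.2 Variance of the Moment Estimators

**Lemma A.3.** *Let $d\ge\max(2,M_*)$ and $k\le C_2\log d$, and let each block contain at least $cM/k$ pairs. There is a constant $C_3$, depending only on $\kappa$ and $C_2$, such that for all $r\le k$,*
$$\|\hat\mu_r-v^\top H^rv\|_2\le C\Big(\frac1{\sqrt d}+\frac{\sqrt d}N\Big)\Big(1-\ell+C_3\sqrt{d/M}\Big)^r .$$

*Proof.* **Part 1: Expansion.** Write $\hat H_l=H+E_l$ and $\hat v_i=v+e_i$, and expand. For each $j\le r$, the error contains at most $4\binom rj$ terms of the form $(1-\ell)^{r-j}\bar W$. Here $\bar W$ is the average, over distinct $l_1,\dots,l_j$, of
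$$W(l_1,\dots,l_j)=w_0^\top A_0E_{l_1}A_1\cdots E_{l_j}A_jw_1 .$$
The $A_i$ are powers of $H/(1-\ell)$, so $\|A_i\|\le1$. Each end $w_i$ is either $v$ or $e_i$. If $s$ is the number of random ends, then $j+s\ge1$.

Terms with different index sets are uncorrelated, and the blocks are i.i.d. Therefore
$$E\bar W^2=\frac{(k-j)!}{k!}\sum_{\pi}E\{W(1,\dots,j)\,W(\pi_1,\dots,\pi_j)\},\tag{4}$$
where $\pi$ ranges over the permutations of $\{1,\dots,j\}$.

**Part 2: One block.** Let $\mathsf T=E(E_l\otimes E_l)$, a tensor with four indices. We claim that, after contracting any $i$ of its indices with vectors $u_a$ of norm at most one,
$$\|\mathsf T(u_1,\dots,u_i)\|_F\le C\,\frac{kd}M\,d^{-i/4},\qquad0\le i\le4.\tag{5}$$
The block size times $\mathsf T$ is the covariance tensor of $\xi_1\otimes\xi_2$. This is a difference of two tensors of the form $E(\chi_1\otimes\chi_2\otimes\chi_3\otimes\chi_4)$, where each $\chi_a$ is distributed as $\xi_1$. Let $(\tilde\chi_a)$ be an independent copy of $(\chi_a)$. After relabeling indices, the squared norm of such a contracted tensor is
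$$E\Big\{\prod_{a\le i}(u_a^\top\chi_a)(u_a^\top\tilde\chi_a)\prod_{a>i}\chi_a^\top\tilde\chi_a\Big\}.$$
By independence and (3), $\|(u_a^\top\chi_a)(u_a^\top\tilde\chi_a)\|_4\le C$ and $\|\chi_a^\top\tilde\chi_a\|_4\le C\sqrt d$. Hölder's inequality with four factors proves (5).

For a random end, (3) shows that $E(e_i\otimes e_i)$ has Frobenius norm at most $C\sqrt d/N$ and operator norm at most $C/N$.

**Part 3: One permutation.** Each summand in (4) is a contraction of tensors along the two paths
$$(0,1,\dots,j,j+1)\qquad\text{and}\qquad(0,\pi_1,\dots,\pi_j,j+1).$$
Vertices $1,\dots,j$ carry $\mathsf T$, and edges carry the matrices $A_i$. A random end carries its covariance matrix. A deterministic end supplies two copies of $v$. We absorb each copy, together with the matrix on its edge, into the adjacent vertex.

Order the remaining vertices by their labels. View each tensor as a linear map from its edges to earlier vertices to its edges to later vertices. The contraction is a composition of these maps and the edge matrices, each tensored with an identity. Its absolute value is therefore at most the product of the operator norms of the maps. Each operator norm is at most the corresponding Frobenius norm.

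Call a vertex in $\{1,\dots,j\}$ a *turn* if it is a local maximum or minimum of the second path. Consider a turn that absorbed no copy of $v$. The first path gives it one earlier and one later neighbor, while both of its neighbors on the second path lie on the same side. Its four indices thus split as one against three. Its operator norm is then $\sup_{|u|=1}\|\mathsf T(u)\|_F$, which gains a factor $d^{-1/4}$ by (5).

Each of the $2(2-s)$ absorbed copies of $v$ also gains $d^{-1/4}$. For $j\ge1$ this is (5). For $j=0$ it follows from the operator norm bound for the random end. At most four vertices absorb a copy. If $\pi$ has $t$ turns, its summand is therefore at most
$$C^{j+1}\Big(\frac{kd}M\Big)^j\Big(\frac{\sqrt d}N\Big)^s\Big(\frac1{\sqrt d}\Big)^{2-s}d^{-(t-4)_+/4}.$$

**Part 4: Counting.** A path with $t$ turns has $t+1$ monotone runs. They alternate in direction, and the first is increasing. The permutation is determined by the run to which each label belongs, where a turn is assigned to the earlier run. There are thus at most $(t+1)^j$ such permutations.

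Since $d\ge2$ and $\log d\ge j/C_2$,
$$\sum_{t\ge0}(t+1)^jd^{-(t-4)_+/4}\le\Big\{\sup_{t\ge0}(t+1)e^{-(t-4)_+/(8C_2)}\Big\}^j\sum_{t\ge0}2^{-(t-4)_+/8}.$$
Also $k!/(k-j)!\ge(k/e)^j$, which cancels the factor $k^j$. Consequently,
$$\|\bar W\|_2\le C\big(d^{-1/2}+\sqrt d/N\big)\big(C_3\sqrt{d/M}\big)^j .$$
Summing over the terms of Part 1 with the binomial theorem completes the proof. ∎

### A.3 Upper Bounds in Theorem 3.1

Write $\hat F=\sum_r\tau_r\hat\mu_r$. Considering $\hat\sigma^2\ge1/2$ and $\hat\sigma^2<1/2$ separately gives
$$|\hat R^2-\tilde R^2|\le2|\hat F-\tilde R^2|+2|\hat\sigma^2-1| .$$
By (2) and Lemmas A.1 and A.2, the risk is at most $CN^{-1/2}$ plus twice any bound on the conditional mean of $|\hat F-\tilde R^2|$.

**General $M$.** We may assume that $N/\sqrt{M_*}$ is large, because otherwise $\Lambda$ is bounded. Let $d=\max(M_*,N)\le M$ and $\Lambda_0=\log(N/\sqrt d)$. Then
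$$\tfrac12\log(N/\sqrt{M_*})\le\Lambda_0\le\log d .$$
Take $k=\lfloor c_0\Lambda_0\rfloor$ for a small constant $c_0\le1$. With $\mathrm{Ch}_{k+1}$ the Chebyshev polynomial of degree $k+1$, define $\tau$ by
$$1-(1-x)\tau(x)=\frac{\mathrm{Ch}_{k+1}\{x/(1-\ell)\}}{\mathrm{Ch}_{k+1}\{1/(1-\ell)\}} .$$
On $[0,1-\ell]$, the right side is at most $2e^{-(k+1)\sqrt\ell}$ in absolute value. Since $\ell\ge cM_*/D$,
$$|v^\top\tau(H)v-\tilde R^2|\le2e^{-(k+1)\sqrt\ell}\le2e^{-c\Lambda}.$$
The Chebyshev recurrence gives $\sum_r|\tau_r|\le C^{k+1}$. By Lemma A.3 with $C_2=1$, the standard deviation of $\hat F$ is at most $C^{k+1}e^{-\Lambda_0}$. For small $c_0$, this is at most $Ce^{-\Lambda_0/2}\le Ce^{-\Lambda/4}$. Finally, $N^{-1/2}\le e^{-\Lambda/2}$.

**The case $M\ge CD$.** Now $\lambda=1$, so $\ell$ is a constant. Take $C_2=1/(2\ell)$, and choose $c_1\le1$ with $C_3\sqrt{c_1}\le\ell/2$. Suppose that $M\ge D/c_1$, and let
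$$d=\max(D,c_1N),\qquad k=\lfloor C_2\log d\rfloor,\qquad\tau_r=1 .$$
The bias is at most $(1-\ell)^{k+1}\le d^{-1/2}$. Because $d\le c_1M$, the last factor in Lemma A.3 is at most $(1-\ell/2)^r$, which is summable. The total error is at most $C(d^{-1/2}+\sqrt d/N)\le C\sqrt{D+N}/N$. ∎

### A.4 Upper Bounds in Theorem 3.2

**Detection.** Reject when $\hat v_0^\top\hat v_1>\hat\sigma^2\ell\eta/4$. By (3), the statistic has mean $|v|^2$ and variance at most $C(|v|^2/N+M_*/N^2)$.

Under the null hypothesis, $v=0$. Under the alternative, Lemma A.1 gives $\tilde R^2\ge\eta/2$, and hence $|v|^2\ge\ell\eta/2$, except with probability $C/(\eta^2M)$.

The assumed bound on $N$ implies $M\ge N\ge C_\eta$ and $\ell\ge cC_\eta\sqrt{M_*}/N$. For large $C_\eta$, the standard deviation is thus an arbitrarily small fraction of $\max(|v|^2,\ell\eta)$. Chebyshev's inequality, applied to the statistic and to $\hat\sigma^2$, gives the claim.

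**Construction.** Here again $\lambda=1$ and $\ell$ is a constant. Take $k$ depending only on $\eta$ and $\kappa$. Form $k$ independent averages $\hat v_l$ from the reserved pairs, and iterate
$$z_0=0,\qquad z_l=\hat H_lz_{l-1}+\hat v_l .$$
Let $z^*=(I-H)^{-1}v$, so that $|z^*|\le1/\ell$. By (3), $E|E_lz+e_l|^2\le C(kD/N)(1+|z|^2)$ for fixed $z$. Hence
$$E|z_l-z^*|^2\le\{(1-\ell)^2+CkD/N\}\,E|z_{l-1}-z^*|^2+CkD/N .$$
Taking first $k$ and then $C_\eta$ large makes $E|z_k-z^*|^2$ arbitrarily small.

Set $\hat\gamma=\Pi^{-1/2}z_k$. Then $|\hat\gamma-\tilde\gamma|_*^2\le4\kappa|z_k-z^*|^2$. The claim follows from Lemmas A.1 and A.2 and the inequality
$$\rho_m^2(\gamma^\top f)\ge2\gamma^\top h-|\gamma|_*^2=R_m^2-|\gamma-\gamma^*|_*^2 .\qquad∎$$

## Appendix B: Proofs of the Lower Bounds

We prove the lower bounds in the stronger form of Theorem 3.3.

### B.1 From Gaussian Vectors to Populations of Trials

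Let $(x,y)\in\mathbb R^p\times\mathbb R$ be a nondegenerate centered Gaussian vector with $\operatorname{Var}(x)\preceq I$, and let $\varepsilon\in(0,1)$. Use no covariates, take $f=S$, and set
$$\alpha=\Big\{\frac{2(1-\varepsilon)}{m\varepsilon}\Big\}^{1/2}x,\qquad\beta=y,\qquad S\mid Z=z,T\sim\mathcal N\{(z-\tfrac12)\alpha,I\}.$$
Let $e(S)=P^T(Z=1\mid S)$ and $Y=\beta Y_0$, where either
$$Y_0=\frac{\alpha^\top S}{|\alpha|^2}\qquad\text{or}\qquad Y_0=\frac{Z-e(S)}{4E_{P^T}[e(S)\{1-e(S)\}]}.$$
In both cases the treatment effect on $Y_0$ is one. The first choice satisfies surrogacy. The second has $E_{P^T}(Y\mid S)=0$ and so satisfies comparability.

Choose $n(T)$ as a function of $\alpha$ alone. Take it large enough that the size condition in Assumption 2.4 holds and that the half-sample error for $Y_0$ has fourth moment at most one. Then $E(\hat\beta-\beta)^4\le E\beta^4=3\sigma^4$.

Since $V_T=2I$, the population lies in $\mathcal M^F(D)$ whenever $p(1-\varepsilon)/\varepsilon\le D$. Its $R_m^2$ is the squared multiple correlation of $y$ with
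$$\tilde x=x+\{\varepsilon/(1-\varepsilon)\}^{1/2}z,$$
where $z$ is an independent standard Gaussian vector.

The trial sizes and the exact distributions of all recorded variables are fixed functions of $x_1,\dots,x_M$ and $y_1,\dots,y_N$. It therefore suffices to prove lower bounds for an analyst who observes these values.

Nonlinear summaries do not help in these populations. Marginally over trials, $S$ has law $\mathcal N(0,I+K/4)$ in both arms. Write a square-integrable $g$ as an affine function with slope $\gamma$, plus a remainder orthogonal to all affine functions under this law. The surrogates in a new trial and $\beta$ are jointly Gaussian, so their conditional means given any one participant's $S$ are affine. The contrast of the remainder is therefore uncorrelated with $\beta$ and with the contrast of $\gamma^\top S$. This gives
$$\rho_m^2(g)\le\rho_m^2(\gamma^\top S),\qquad\text{where $\gamma$ depends only on $g$ and $K$.}\tag{6}$$

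### B.2 Bounds That Hold for Every $M$

The testing argument here is standard (see Verzelen & Villers, 2010). Let $x\sim\mathcal N(0,I_p)$, $\operatorname{Var}(y)=1$, and $\operatorname{Cov}(x,y)=\sqrt r\,u$, where $r<1$ and $u$ is uniform on the unit sphere. Then $R_m^2=r(1-\varepsilon)$, and surrogate-only trials carry no information.

Write a standard Gaussian vector as its length times $u$ and apply Jensen's inequality. This gives
$$E\exp(pu_1^2/4)\le\sqrt2 .\tag{7}$$
A Gaussian integral shows that the chi-square divergence of the mixture over $u$ from the case $r=0$ satisfies
$$1+\chi^2=E(1-ru_1)^{-N}\le E\exp\{Nr|u_1|/(1-r)\}.$$
By (7), $\chi^2\to0$ uniformly as $Nr/\{(1-r)\sqrt p\}\to0$.

**Evaluation.** Take $\varepsilon=1/2$, $p=\lfloor D\rfloor$, and $r=\min(1/2,c\sqrt p/N)$. Le Cam's method gives
$$\mathcal E\ge c\min(1,\sqrt D/N).\tag{8}$$
With $p=1$, the correlations $1/2$ and $1/2+c/\sqrt N$ give data laws at bounded Kullback–Leibler divergence. Hence also $\mathcal E\ge c/\sqrt N$. This proves the lower bound in the second statement of Theorem 3.1.

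**Detection.** The hypotheses of both lower bounds in Theorem 3.2 imply $D\ge1/c_\eta$, so we may assume that $D$ is large. Take $\varepsilon=\eta/2$, $r=1-\eta/2$, and $p=\lfloor\eta D/2\rfloor$. Then $R_m^2\ge1-\eta$, and the lower bound in (i) holds whenever
$$N\le c'_\eta\sqrt D.\tag{9}$$

**Construction.** Keep these values. The mutual information between $u$ and the data is at most $(N/2)\log(2/\eta)$, because $y$ has variance one and has conditional variance $\eta/2$ given $(x,u)$.

By (6), $\rho_m^2(\hat g)\le(\hat u^\top u)^2$ for a unit vector $\hat u$ computed from the data. The Donsker–Varadhan inequality and (7) give
$$\frac p4E(\hat u^\top u)^2\le\frac N2\log\frac2\eta+\log\sqrt2 .$$
If $N\le c_\eta D$, the average of $E\rho_m^2(\hat g)$ over $u$ is at most $\eta$. This proves the lower bound in (ii).

### B.3 A Prior With an Explicit Marginal Likelihood

Let $p=32M$ and $q\le M$. Fix $\Delta=\operatorname{diag}(s_1,\dots,s_q)$ with $s_i\in(0,2]$, and fix $\theta\in\mathbb R^q$ with $\delta:=|\theta|^2\le1/4$.

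For a $p\times q$ matrix $U$ with columns $u_i$, let $Q=U^\top U$. Give $(x,y)$ the Gaussian density that equals, up to a factor free of $(x,y,U)$,
$$\det(\Delta+\theta\theta^\top+Q)^{1/2}\exp\Big\{-\frac{|x|^2+y^2}2-\sum_i\frac{(u_i^\top x-\theta_iy)^2}{2s_i}\Big\}.$$
Its precision matrix dominates $I$. By Section B.1, it defines a population in the model whenever $\varepsilon\ge32M/D$.

Let $J(t)=\theta^\top(\Delta+tQ)^{-1}\theta$. Integrating out $x$ shows that $y$ has precision $1+J(1)$. Conditioning on $\tilde x$ replaces $|x|^2$ by $|x|^2/\varepsilon$ in the quadratic part of the exponent, so the conditional precision of $y$ is $1+J(\varepsilon)$. Therefore
$$1-R_m^2=\frac{1+J(1)}{1+J(\varepsilon)}.\tag{10}$$

Give $U$ the prior density
$$\pi_\theta(U)\propto\det(\Delta+\theta\theta^\top+Q)^{-M/2}\exp\Big(-\frac12\sum_ip_i|u_i|^2\Big),\qquad p_i=p-\frac M{1+s_i}.$$
The determinant cancels the normalizing factors of $M$ observations. The $p_i$ are chosen to center $Q$ near $I$.

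**Lemma B.1.** *Let $r_0=2\{\delta^2/2+(q^2+\log M)/M\}^{1/2}$. If $r_0<1$, then $\pi_\theta(\|Q-I\|>r_0)\le1/M$.*

*Proof.* Let $E_0$ denote expectation when the entries of $U$ are i.i.d. $\mathcal N(0,1/p)$. For $A\succeq0$, define
$$\mathcal B_A(Q)=\operatorname{tr}\{(A+I)^{-1}(Q-I)\}-\log\det(A+Q)+\log\det(A+I).$$
With $Q_t=I+t(Q-I)$, Taylor's formula gives
$$\mathcal B_A(Q)=\int_0^1(1-t)\operatorname{tr}\big[\{(A+Q_t)^{-1}(Q-I)\}^2\big]\,dt .$$
Hence $0\le\mathcal B_A\le\mathcal B_0$. Writing $r=\|Q-I\|$ and summing over the eigenvalues of $Q$, we also have $\mathcal B_0\ge\min(r,r^2)/4$.

Relative to the Gaussian law, $\pi_\theta$ has density proportional to $\exp(M\mathcal L/2)$, where
$$\mathcal L=\mathcal B_{\Delta+\theta\theta^\top}(Q)+\operatorname{tr}\{A_\theta(Q-I)\},\qquad A_\theta=(\Delta+I)^{-1}-(\Delta+\theta\theta^\top+I)^{-1}.$$
The matrix $A_\theta$ is positive semidefinite with trace at most $\delta$. Thus $\mathcal L\le\mathcal B_0+\delta r\le2\mathcal B_0+\delta^2$. Since $E_0Q=I$, Jensen's inequality gives $E_0e^{M\mathcal L/2}\ge1$. Consequently,
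$$E_{\pi_\theta}e^{M\mathcal B_0}\le e^{M\delta^2/2}E_0e^{2M\mathcal B_0}.$$

The Wishart integral gives $\log E_0e^{2M\mathcal B_0}=\Phi(14M)-\Phi(16M)$, where
$$\Phi(a)=\sum_{i=0}^{q-1}\log\Gamma(a-i/2)-qa\log a+qa .$$
The bound $(\log\Gamma)'(a)\ge\log a-1/a$ implies $-\Phi'(a)\le2q^2/a$ for $a\ge q$. So this logarithm is at most $q^2$. Markov's inequality now gives $\pi_\theta(\mathcal B_0>r_0^2/4)\le1/M$. ∎

Define
$$\varphi(s,t)=\Big[s+\frac{t}{1-1/\{32(1+s)\}}\Big]^{-1},\qquad F_\theta(t)=\sum_i\theta_i^2\varphi(s_i,t).$$
For a function $\psi$, let $\|\psi\|_{C^1}$ be the maximum of $|\psi|+|\psi'|$ on $[1/2,2]$.

**Lemma B.2.** *For each $\eta>0$ there are $c_\eta$ and $M_\eta$ with the following property. Let $\theta^0,\theta^1$ be as above, with the same $\Delta$, and let $\xi=\|F_{\theta^1}-F_{\theta^0}\|_{C^1}$. Suppose that $M\ge M_\eta$ and*
$$\xi\,(q+N/\sqrt M)\le c_\eta .$$
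*After multiplying $y$ by a suitable positive constant under $\pi_{\theta^1}$, the two marginal laws of $(x_1,\dots,x_M,y_1,\dots,y_N)$ are within total variation distance $\eta$.*

The rescaling changes neither $R_m^2$ nor membership of the model.

*Proof.* **Part 1: Marginal law.** Let $\mathbf X$ have rows $x_j^\top$, let $\mathbf y$ contain all $M$ values $y_j$, and let $G=\mathbf X\mathbf X^\top/p$. The integral over $u_i$ is proportional to the $\mathcal N(0,s_iI+\mathbf X\mathbf X^\top/p_i)$ density at $\theta_i\mathbf y$.

Put $\Gamma_b=1/(1+F_{\theta^b})$ for $b\in\{0,1\}$. It follows that
$$\mathbf y\mid\mathbf X\sim\mathcal N\{0,\Gamma_b(G)\},\qquad\text{density of }\mathbf X\ \propto\ w(\mathbf X)\det\Gamma_b(G)^{1/2},$$
where $w$ does not depend on $b$. On $[1/2,2]$, we have $2/3\le\Gamma_b\le1$ and $|\Gamma_b'|\le C$.

**Part 2: Spectrum.** Given $U$, the rows of $\mathbf X$ are standard Gaussian on the orthogonal complement of the columns of $U$. Thus $G$ equals $W=\mathbf Z\mathbf Z^\top/p$ plus a positive semidefinite matrix of rank at most $q$, where $\mathbf Z$ is a standard Gaussian $M\times(p-q)$ matrix.

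The singular values of a standard Gaussian $M\times p'$ matrix, $p'\ge M$, lie in $\sqrt{p'}\pm(\sqrt M+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Use this with $t=\sqrt M/4$, together with $G\succeq W$ and $\operatorname{Var}(x)\preceq I$. Under both priors, the spectrum of $G$ lies in $[1/2,2]$ with probability $1-Ce^{-cM}$.

Extend functions $\psi$ on $[1/2,2]$ continuously by constants, and let $a(\psi)=E\operatorname{tr}\psi(W)$. Interlacing gives $|\operatorname{tr}\psi(G)-\operatorname{tr}\psi(W)|\le2q\|\psi\|_{C^1}$. By the Hoffman–Wielandt inequality for singular values, $\operatorname{tr}\psi(W)$ is a Lipschitz function of $\mathbf Z$ with constant $\sqrt{8M/p}\,\|\psi\|_{C^1}$. The Gaussian Poincaré inequality then gives, under both priors,
$$\|\operatorname{tr}\psi(G)-a(\psi)\|_2\le Cq\|\psi\|_{C^1}.\tag{11}$$

**Part 3: Surrogate effects.** On the spectral event, the log-likelihood ratio for $\mathbf X$ is a constant plus $\operatorname{tr}\psi(G)$, where $\psi=\frac12\log(\Gamma_1/\Gamma_0)$ and $\|\psi\|_{C^1}\le C\xi$.

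Fix a small $\eta'>0$. By (11), for small $q\xi$ and large $M$, this ratio varies by at most $\eta'$ on an event of probability at least $1-\eta'$ under both laws. Conditioning on that event shows that the laws of $\mathbf X$ are within total variation distance $C\eta'$.

**Part 4: Clinical effects.** Let $\varsigma=a(\Gamma_0)/a(\Gamma_1)=1+O(\xi)$, and multiply $y$ by $\sqrt\varsigma$ under $\pi_{\theta^1}$. The function $\psi=\varsigma\Gamma_1-\Gamma_0$ has $a(\psi)=0$ and $\|\psi\|_{C^1}\le C\xi$.

The total variation distance between $\mathcal N(0,\Sigma_0)$ and $\mathcal N(0,\Sigma_1)$ is at most $\frac32\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F$ (Devroye et al., 2018). On the spectral event, the distance between the conditional laws of $y_1,\dots,y_N$ is therefore at most $C$ times the Frobenius norm of the leading $N\times N$ block of $\psi(G)$.

Write $\psi(G)=M^{-1}\operatorname{tr}\psi(G)\,I+A$. The matrix $A$ is traceless, satisfies $\|A\|_F^2\le CM\xi^2$, and has a law invariant under orthogonal conjugation. Hence $EA_{12}^2\le C\xi^2/M$.

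A rotation by $45^\circ$ shows that $(A_{11}-A_{22})/2$ has the law of $A_{12}$. Tracelessness gives $E(A_{11}A_{22})\le0$. Thus $EA_{11}^2\le2EA_{12}^2$.

Together with (11), this bounds the expected norm of the block by $C\xi(N/\sqrt M+q\sqrt N/M)$. Adding the bound from Part 3 and the probability that the spectral event fails completes the proof. ∎

### B.4 Lower Bound in Theorem 3.2(i)

Let $c'>0$ be small, depending on $\eta$. If $M\ge c'D$, the hypothesis implies (9) once $c_\eta$ is small enough.

Suppose that $M<c'D$. Extra trials can only help the analyst and $D$ is large, so we may assume that $M$ exceeds any constant depending on $\eta$. This changes only $c_\eta$. Take
$$q=1,\qquad s_1=\varepsilon=32M/D,\qquad\theta^0=0,\qquad(\theta^1)^2=5\varepsilon/\eta\le1/4 .$$
Under the first prior, $R_m^2=0$. Under the second, Lemma B.1 gives $Q\in[1/2,2]$ with probability at least $1-1/M$. On that event, (10) yields
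$$1-R_m^2\le\frac{3/2}{1+5/(3\eta)}\le\eta .$$
Moreover,
$$\xi\,(1+N/\sqrt M)\le C\eta^{-1}(M+N\sqrt M)/D,$$
which is arbitrarily small when $c'$ and $c_\eta$ are small. Lemma B.2, applied with $\eta/2$, shows that every test has error at least $1-\eta/2-1/M\ge1-\eta$. ∎

### B.5 Lower Bound in the First Statement of Theorem 3.1

Let $c'>0$ be a small constant and $M_0$ a large one. If $M\le M_0$, then (8) bounds $\mathcal E$ below by a constant. If $M\ge c'D$, then $\Lambda\ge\sqrt{c'}\log_+(N/\sqrt D)$, and (8) again suffices. Assume therefore that $M_0<M<c'D$.

We match moments at Chebyshev points, in the spirit of Wu and Yang (2019). For a large constant $C_4\ge3$, let
$$k=\big\lceil C_4\{1+\log_+(N/\sqrt M)\}\big\rceil,\qquad q=k+1,\qquad\varepsilon=\max(32M/D,\,k^{-2})\le1/8 .$$
Define $\omega_t>0$ by $\cosh\omega_t=1+2(\varepsilon+t)$, and write $\omega=\omega_\varepsilon$. Then $\sqrt\varepsilon\le\omega\le3\sqrt\varepsilon$. Since $k\le C\log M$, for small $c'$ we have
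$$1\le k\omega\le C(1+\Lambda),\qquad k\omega\le3+\tfrac14\log M.\tag{12}$$

For $i=0,\dots,k$, let $s_i=\varepsilon+\{1-\cos(\pi i/k)\}/2$. Let $w_i=1/k$, except that $w_0=w_k=1/(2k)$. Put $\zeta=c_2e^{-k\omega}$ for a small constant $c_2$, and set
$$(\theta_i^1)^2=\zeta\sinh(\omega)\,w_i\,1\{i\text{ even}\},\qquad(\theta_i^0)^2=\zeta\sinh(\omega)\,w_i\,1\{i\text{ odd}\}.$$
Both vectors have $\delta\le\zeta$.

**The data laws are close.** For a function of $\cos(\pi i/k)$, the weighted sum over even $i$ is half its average over $k$ equally spaced angles on the circle. The sum over odd $i$ is the same with the angles rotated by $\pi/k$. The two sums therefore agree on polynomials in $s$ of degree less than $k$.

Uniformly in $t\in[1/2,2]$, the functions $\varphi(\cdot,t)$ and $\partial_t\varphi(\cdot,t)$ are bounded and analytic on a fixed complex neighborhood of $[0,2]$. By Bernstein's approximation theorem, they are within $Ce^{-ck}$ of such polynomials on $[0,2]$, with absolute constants. Hence $\xi\le Ce^{-ck}$. For large $C_4$, Lemma B.2 applies with $\eta=1/2$.

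**The parameters are separated.** Let $J_b(t)$ be the value of $J(t)$ at $\theta=\theta^b$ and $Q=I$. Average the Poisson kernel
$$\frac{\sinh\omega_t}{\cosh\omega_t-\cos\vartheta}=\sum_{l\in\mathbb Z}e^{-|l|\omega_t}\cos(l\vartheta)$$
over the two sets of angles. This gives
$$J_1(t)=\zeta\frac{\sinh\omega}{\sinh\omega_t}\coth\frac{k\omega_t}2,\qquad J_0(t)=\zeta\frac{\sinh\omega}{\sinh\omega_t}\tanh\frac{k\omega_t}2 .$$
Thus $J_b(1)\le J_b(\varepsilon)\le3\zeta$, and $J_1(\varepsilon)-J_0(\varepsilon)=2\zeta/\sinh(k\omega)$. The corresponding difference at $t=1$ is at most half as large, because $\sinh\omega_1\ge2\sinh\omega$. The numbers $r_b=J_b(\varepsilon)-J_b(1)$ therefore satisfy
$$r_1-r_0\ge\zeta/\sinh(k\omega)\ge2\zeta^2/c_2 .$$

By (12), $\zeta\ge M^{-1/3}$ when $M_0$ is large. Lemma B.1 then gives $\|Q-I\|\le3\zeta$ with probability at least $1-1/M$. On this event, monotonicity of the matrix inverse gives $J(t)=J_b(t)\{1+O(\zeta)\}$. By (10),
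$$|R_m^2-r_b|\le C\zeta^2,$$
where $C$ does not depend on $c_2$.

For small $c_2$, the two priors thus place mass at least $1-1/M$ on sets of values of $R_m^2$ separated by $\zeta^2/c_2=c_2e^{-2k\omega}$. Their data laws are within total variation distance $1/2$. Le Cam's method and (12) give
$$\mathcal E\ge c\,e^{-2k\omega}\ge c\,e^{-C\Lambda}.$$

Every population used in this appendix has the form of Section B.1, with either choice of $Y_0$. This completes the proofs of Theorems 3.1–3.3. ∎
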